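# Lipschitz Bandits with Arbitrary Feedback Delays: The Price of Determinism

Claude

*Autonomous unpublished manuscript*

## Abstract

For stochastic Lipschitz bandits with oblivious delays of total size $D$, Liu, Chen and Huang (2026) proved that round-robin elimination adds $O(\sqrt{D\log D})$ to the delay-free regret. This work determines how far that penalty can be lowered. As a dimension-free bound, it is optimal for deterministic algorithms, including the logarithm. More generally, on every compact metric space $X$ of diameter one, the optimal penalty for algorithms with $b$ random bits has order
$$\sqrt D\left(1+\frac{\Gamma(X)}{\sqrt{1+b}}\right),\qquad \Gamma(X)^2=\inf_\nu\sup_{x\in X}\int_0^1\epsilon\ln\frac1{\nu(B(x,\epsilon))}\,d\epsilon ,$$
for large $D$ and up to universal constants. On $[0,1]^d$ this is $\sqrt{D(1+d/(1+b))}$. If delays may depend on the actions, randomization no longer helps, and the optimal penalty is the one for $b=0$.

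## 1 Introduction

In a Lipschitz bandit, the arms form a metric space and nearby arms have similar mean rewards (Agrawal, 1995; Kleinberg et al., 2019). Liu, Chen and Huang (2026) studied this problem when each reward arrives after a delay fixed by an adversary. For stochastic rewards, horizon $T$ and total delay $D$, they proved that with high probability
$$R(T)\lesssim T^{\frac{d_z+1}{d_z+2}}(c\log T)^{\frac1{d_z+2}}+\sqrt{D\log D},\tag{1}$$
where $d_z$ is the zooming dimension with multiplier $c$. Their algorithm visits its active cells in a fixed cyclic order. It is deterministic once a point is fixed in each cell.

A penalty of order $\sqrt D$ is unavoidable, since the first $\sqrt D$ rewards can all be held back. The logarithm is harder to explain. It comes from a harmonic sum in their analysis of the cyclic schedule, and they compare it with the $\sqrt{D\log K}$ term for $K$-armed bandits. However, the lower bounds behind that term use adversarial rewards. We show that for stochastic rewards the logarithm is the cost of a predictable schedule. We then compute this cost for every metric space and every amount of randomness.

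### 1.1 Delayed Feedback with Limited Randomness

Let $(X,\delta)$ be a compact metric space of diameter $1$, and let $B(x,\epsilon)$ be the closed ball of radius $\epsilon$. The unknown mean reward $\mu:X\to[0,1]$ is $1$-Lipschitz. In round $t$ the agent plays $x_t$ and generates $r_t=\mu(x_t)+\xi_t$. The noises are independent and satisfy $\mathbb E e^{\theta\xi_t}\le e^{\theta^2/2}$ for all $\theta$. As in (1), zero noise is allowed. The pair $(t,r_t)$ is delivered at the end of round $t+d_t\le T$. With $\mu^*=\max\mu$ and $\Delta(x)=\mu^*-\mu(x)$, the regret is $R(T)=\sum_{t\le T}\Delta(x_t)$.

The delays always satisfy $\sum_t d_t\le D$. They are **oblivious** if they are fixed in advance, which is the model of (1). They are **action-dependent** if $d_t$ is a function of $x_1,\dots,x_t$.

A **$b$-bit algorithm** draws a uniform seed from $M=2^b$ values and then acts deterministically. It may know $X$, $T$ and $D$. Deterministic algorithms are the case $b=0$.

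An instance has **zooming parameters** $(d_z,c)$, with $d_z\ge0$ and $c\ge1$, if for every $\epsilon\in(0,1]$ the set $X_\epsilon=\{x:\Delta(x)\le\epsilon\}$ can be covered by at most $c\epsilon^{-d_z}$ sets of diameter at most $\epsilon/16$.

The geometry enters the delay penalty through
$$\Gamma(X)^2:=\inf_\nu\sup_{x\in X}\int_0^1\epsilon\ln\frac1{\nu(B(x,\epsilon))}\,d\epsilon\in[0,\infty],$$
where $\nu$ ranges over Borel probability measures. For the cube with the $\ell_\infty$ metric,
$$\frac{d\ln2}8\le\Gamma([0,1]^d)^2\le\frac d4 .$$
Lebesgue measure gives the upper estimate. For the lower one, some corner has an open ball of radius $1/2$ with mass at most $2^{-d}$.

Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

**Main Contribution.** Table 1 compares the following results with earlier bounds.

- We show that no deterministic algorithm can replace $\sqrt{D\log D}$ in (1) by $o(\sqrt{D\log D})$. Reaching $O(\sqrt D)$ requires $\Omega(\log D)$ random bits (Corollary 3.2).
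- We prove a lower bound for every compact metric space and every $b$ (Theorem 3.3). The case $b=0$ also holds for all randomized algorithms under action-dependent delays.
- We give an algorithm that matches these bounds and keeps the first term of (1) unchanged (Theorem 4.1). This determines the optimal penalty up to universal constants (Corollary 4.2).

| Result | Arms | Random bits | Delays | Delay penalty |
|---|---|---|---|---|
| Liu, Chen and Huang (2026) | $[0,1]^d$ | $0$ | Oblivious | $O(\sqrt{D\log D})$ |
| Schlisselberg et al. (2026) | Linear | Unlimited | Oblivious | $O(\sqrt D)$ |
| Schlisselberg et al. (2026) | Linear | $0$ | Action-dependent | $O(\sqrt D\log D)$ |
| **Theorems 3.1, 4.1** | $[0,1]^d$ | $b$ | Oblivious | $\Theta\big(\sqrt{D(1+d/(1+b))}\big)$ |
| **Corollary 4.2** | Any $X$ | $b$ | Oblivious | $\Theta\big(\sqrt D\,(1+\Gamma(X)/\sqrt{1+b})\big)$ |
| **Corollary 4.2** | Any $X$ | Any number | Action-dependent | $\Theta\big(\sqrt D\,(1+\Gamma(X))\big)$ |

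*Table 1: Delay penalties for stochastic rewards. The linear-bandit bounds were originally stated in terms of $\sigma_{\max}\le\sqrt{2D}$, the largest number of outstanding rewards.*

## 2 Related Works

**Lipschitz Bandits.** Kleinberg et al. (2019) developed zooming and proved lower bounds with nested bump functions. Our hard instances have that form. Feng et al. (2022) used phased elimination for batched feedback, and Liu, Kang and Lee (2026) adapted it to stochastic delays. Bound (1) analyzes the latter algorithm under arbitrary delays. Our adversary was suggested by the equality case of the Cauchy–Schwarz step in that analysis.

**Bandits with Delayed Feedback.** For adversarial rewards, the term $\sqrt{D\log K}$ is optimal (Cesa-Bianchi et al., 2016; Zimmert and Seldin, 2020). For stochastic rewards, Joulani et al. (2013) obtained the penalty $O(K\sigma_{\max})$. Schlisselberg et al. (2025) reduced it to $O(\sigma_{\max})$ with a randomized algorithm.

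The closest work is Schlisselberg et al. (2026) on linear bandits. They obtain $O(\sigma_{\max})$ by random sampling when delays do not depend on the arm, and $O(\sigma_{\max}\log\sigma_{\max})$ by deterministic resampling when they do. They describe the second bound as tight up to logarithmic factors. The $\sqrt D$ penalty under unlimited randomness is therefore known in neighboring models, and our contribution concerns the rest of the trade-off. Han (2026) proves a lower bound containing a factor $\log K$ for a different parameter, the largest gap-weighted delay of an arm.

**Majorizing Measures.** The quantity $\Gamma$ is a measure version of the functional $\gamma_{2,2}$ of Talagrand (2014). Lemma A.3 applies his greedy partitioning method to extract a tree. Lemma B.4 is a standard random construction of an expander (see Vadhan, 2012). We prove both in the form we need.

## 3 Results on Lower Bounds

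We begin with the cube, where the bound is explicit.

**Theorem 3.1.** *Let $X=([0,1]^d,\ell_\infty)$, $b\ge0$, $D\ge16d$ and $T\ge\sqrt{D(1+d/(1+b))}$. For every $b$-bit algorithm there are a corner $y$ and oblivious delays of total at most $D$ such that, on the noiseless instance $\mu(x)=(\frac12-\|x-y\|_\infty)_+$,*
$$\mathbb E[R(T)]\gtrsim\sqrt{D\Big(1+\frac d{1+b}\Big)}.$$
*With action-dependent delays, the bound for $b=0$ holds for every randomized algorithm and every noise distribution.*

These instances have zooming parameters $(0,64^d)$, even if the covering sets must be dyadic cubes as in Liu, Chen and Huang (2026). Indeed, $X_\epsilon$ is a cube of side $\epsilon$ for $\epsilon<1/2$, and is all of $X$ otherwise.

**Corollary 3.2.** *For every large $D$ there are $d$ and $T$ such that the first term of (1) is $o(\sqrt D)$ on these instances, while every $b$-bit algorithm has worst-case expected regret $\gtrsim\sqrt{D\log D/(1+b)}$ on them.*

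*Proof.* Take $d=\lfloor\frac1{24}\log_2D\rfloor$ and $T=\lceil\sqrt{D(1+d)}\rceil$. Then $c=64^d\le D^{1/4}$, so $\sqrt{cT\log T}=O(D^{3/8}\log D)$. Apply Theorem 3.1. ∎

For $b=0$ the regret on a noiseless instance is not random, so the corollary also rules out a better high-probability bound. The dimension has to grow with $D$, because Theorem 4.1 below replaces $\log D$ by $d$.

**Theorem 3.3.** *Let $X$ be a compact metric space of diameter $1$, let $b\ge0$, and let $0\le g\le\Gamma(X)$ be finite. There is $a=a(X,b,g)$ such that the following holds whenever $D\ge a$ and $T\ge a\sqrt D$. For every $b$-bit algorithm, some noiseless instance and some oblivious delays of total at most $D$ give*
$$\mathbb E[R(T)]\gtrsim\sqrt D\Big(1+\frac g{\sqrt{1+b}}\Big).$$
*With action-dependent delays, the bound for $b=0$ holds for every randomized algorithm and every noise distribution.*

## 4 Results on Upper Bounds

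Our algorithm explores several scales at once. A candidate arm first receives a small share of the rounds, and its share grows only when its feedback is overdue.

**Parameters.** Let $T\ge3$ and $D\le T^2$. If $b>\lceil\log_2T\rceil$, replace $b$ by $\lceil\log_2T\rceil$. Set
$$M=2^b,\qquad \ell=16(1+b),\qquad h=\Big\lceil\tfrac12\log_2\tfrac T{\ln T}\Big\rceil,\qquad \Psi=1+\frac{\min\{\Gamma(X)^2,\ln T\}}{1+b}.$$
Let $W$ be the least positive multiple of $\ell2^{h+2}$ that is at least $\sqrt{D/\Psi}$. Write $\epsilon_m=2^{-m}$, and for levels $m=1,\dots,h$ put
$$W_m=W\epsilon_m,\qquad v_m=\lceil64\cdot4^m\ln T\rceil,\qquad \bar q_m=\frac{W_m}{4\ell}.$$

**Nodes.** Fix a measure $\nu$ that attains $\Gamma(X)^2$ up to an additive $1$, or any $\nu$ if $\Gamma(X)=\infty$. Build a finite net $P_m$ greedily. Among the points at distance more than $\epsilon_m$ from all chosen points, choose one for which $\nu(B(\cdot,\epsilon_m/2))$ is at least half its supremum over those points.

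The elements of $P_m$ are the *nodes* of level $m$. Nodes of different levels are treated as distinct. A node $u\in P_m$ has weight $w(u)=\nu(B(u,\epsilon_m/2))$. These balls are disjoint, so $\sum_{u\in P_m}w(u)\le1$.

**Frames and slots.** The *frames* of level $m$ are the intervals of rounds $(2iW_m,2(i+1)W_m]$, $i\ge0$. Under seed $j$, the first half of a frame is divided into *slots* of $\ell$ rounds by the partition $\Pi_j$ of Lemma B.4. The rounds of a slot need not be consecutive.

A round in the first half of a frame is *late* for that frame if its reward has not arrived when the frame ends. The frame is *heavy* if more than $2^{-11}W_m$ rounds are late, whichever arms were played in them. Otherwise it is *light*.

**Active nodes.** A node $u\in P_m$ is *finished* once it has $v_m$ samples, and $\hat\mu(u)$ is then the mean of its first $v_m$ samples. Let $\Lambda$ be the maximum of $\hat\mu(u)-\epsilon_m/4$ over all levels $m$ and finished $u\in P_m$. The *leader* is a node attaining $\Lambda$, or a fixed arm if no node is finished.

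An unfinished node $u\in P_m$ is *active* if $m=1$, or if some finished $u'\in P_{m-1}$ satisfies
$$\delta(u,u')\le3\epsilon_m\qquad\text{and}\qquad\hat\mu(u')+\tfrac54\epsilon_{m-1}\ge\Lambda .$$

**Algorithm 1: Backlog-Driven Exploration.** All ties are broken by fixed rules.

Draw the seed. Give each $u\in P_m$ the request $q(u)=\min\{\bar q_m,\lceil(8v_m+w(u)W_m)/\ell\rceil\}$. At each time $s=0,\dots,T-1$, that is, after round $s$, do the following.

1. For each frame ending at $s$, of level $m$, and each $u\in P_m$ served in it:
   - Add the rewards of the non-late rounds reserved for $u$ to its samples, in order of play.
   - If fewer than $q(u)\ell/8$ rewards were added, the service has *failed*.
   - If it failed and the frame is light, set $q(u)\leftarrow\min\{2Mq(u),\bar q_m\}$.
2. Update the finished nodes, $\Lambda$, the leader and the active nodes.
3. For $m=1,\dots,h$ in this order, if a level-$m$ frame starts at $s$, go through the active nodes $u\in P_m$:
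   - If at least $q(u)$ slots of the frame each have at least $\ell/2$ unreserved rounds, *serve* $u$ by reserving for it all unreserved rounds in $q(u)$ of these slots.
4. In round $s+1$, play the node that reserved the round, or the leader if there is none.

**Regret Bound.** The algorithm uses $D$, but it does not use the zooming parameters.

**Theorem 4.1.** *For oblivious delays of total at most $D$ and any instance with zooming parameters $(d_z,c)$, Algorithm 1 satisfies*
$$\mathbb E[R(T)]\lesssim T^{\frac{d_z+1}{d_z+2}}(c\log T)^{\frac1{d_z+2}}+\sqrt{D\Big(1+\frac{\min\{\Gamma(X)^2,\log T\}}{1+b}\Big)}.$$
*For $b=0$, the same bound holds under action-dependent delays.*

In particular, $O(\log T)$ bits give the penalty $O(\sqrt D)$ on every space. By Corollary 3.2, this number of bits has the optimal order.

To separate the penalty from the delay-free regret, let $\mathcal R_b(X,T,D)$ be the minimax expected regret of $b$-bit algorithms over all instances and oblivious delays. Define
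$$\kappa_b(X):=\sup_{a\ge1}\ \limsup_{D\to\infty}\frac{\mathcal R_b(X,\lceil a\sqrt D\rceil,D)}{\sqrt D}.$$
Define $\kappa_{\rm act}(X)$ in the same way for unrestricted randomized algorithms and action-dependent delays.

**Corollary 4.2.** *For every compact metric space of diameter $1$ and every $b\ge0$,*
$$\kappa_b(X)\asymp1+\frac{\Gamma(X)}{\sqrt{1+b}},\qquad\kappa_{\rm act}(X)\asymp1+\Gamma(X).$$
*Both sides may be infinite.*

**Remark.** The order of growth of the metric entropy does not determine the penalty. Let $K_m=2^{4^m}$ and $X_1=\prod_{m\ge1}\{1,\dots,K_m\}$, where sequences that first differ in coordinate $m$ have distance $2^{1-m}$. Let $X_2\subset X_1$ consist of the sequences with at most one coordinate different from $1$. Both spaces have log covering numbers of order $\epsilon^{-2}$.

For any $\nu$ on $X_1$, successively choosing the coordinate value of least mass gives a point $x$ with $\nu(B(x,\epsilon))\le1/K_m$ whenever $\epsilon<2^{1-m}$. Hence $\Gamma(X_1)=\infty$. On $X_2$, put mass $1/2$ on $(1,1,\dots)$ and spread mass $2^{-m-1}$ evenly over the points that differ from it in coordinate $m$. This gives $\Gamma(X_2)\lesssim1$. Thus a deterministic algorithm attains an $O(\sqrt D)$ penalty on $X_2$, while no fixed number of random bits does so on $X_1$.

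## 5 Analysis (Outline)

### 5.1 Lower Bounds: Hiding a Shrinking Set

The adversary simulates all $M$ seeds and keeps a set of candidates for the optimum. It withholds a round as long as some seed played near a remaining candidate in that round. Every $\sigma$ rounds, it keeps a random $1/(32M)$ fraction of the candidates.

This releases most of the withheld rounds, and the released rewards say nothing about which remaining candidate is optimal. One step therefore costs $O(\sigma^2)$ delay. If the candidates are $\epsilon$-separated, it causes regret $\Omega(\epsilon\sigma)$ for every seed.

A set of $k$ candidates lasts for about $\ln k/(1+b)$ steps, after which the adversary continues at a finer scale. Taking step lengths proportional to the scales $e_i$ gives regret of order $\sqrt{D\sum_ie_i^2}$. A tree extracted from $X$ makes $\sum_i e_i^2$ of order $\Gamma(X)^2/(1+b)$.

### 5.2 Upper Bounds: Charging Exploration to Delay

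A round that is late at level $m$ costs the adversary at least $W_m$. In a light frame, the slot partitions ensure that $n$ late rounds spoil, on average over the seed, slots containing only $O(n/M)$ rounds. Multiplying failed requests by $2M$ thus creates only $O(n)$ further pulls. Weighted by their gaps and summed over levels, these pulls cost $O(D/W)$.

The node $u_m^*$ near the optimum needs about $\ln(1/w(u_m^*))/(1+b)$ increases before it occupies a constant fraction of a frame. Each frame spent waiting costs $O(W4^{-m})$. The choice of weights bounds the total by $O(W\Psi)$, and $W$ balances this against $D/W$.

## 6 Conclusion

The penalty $\sqrt{D\log D}$ of Liu, Chen and Huang (2026) is the best dimension-free penalty for deterministic algorithms. On a given space, the optimal penalty is governed by $\Gamma(X)$, and $b$ random bits reduce its geometric part by a factor of order $\sqrt{1+b}$.

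The lower bound for limited randomness uses noiseless instances, since observation noise can itself supply random bits. The action-dependent lower bound has no such restriction. Unlike the algorithm behind (1), ours needs the budget $D$, and its slot partitions are obtained nonconstructively. We leave the removal of these two requirements open.

## Appendix A: Proofs of Theorems 3.1 and 3.3

### A.1 Hard Instances

A **separated tree** is a finite rooted tree whose leaves are distinct points of $X$. Write $S_v$ for the set of leaves below a vertex $v$. Every internal vertex $v$ has $k_v\ge2$ children and a scale $\epsilon_v>0$ such that:

- $\delta(S_u,S_{u'})\ge\epsilon_v$ for distinct children $u,u'$ of $v$;
- $\epsilon_u\le\epsilon_v/2$ for every internal child $u$ of $v$.

In particular, $\epsilon_v\le\operatorname{diam}S_v\le1$. The **value** of the tree is the minimum, over root-to-leaf paths, of $\sum_v\epsilon_v^2\ln k_v$, summed over the internal vertices of the path. A single point is a tree of value $0$.

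For a vertex $u$ with parent $v$, define its *zone* $Z_u=\{x:\delta(x,S_u)<\epsilon_v/2\}$. Zones of siblings are disjoint, and zones shrink along a path. Let
$$\phi_u(x)=\begin{cases}\min\{\epsilon_v/4,\ (\epsilon_v/2-\delta(x,S_u))_+\}&\text{if $u$ is internal,}\\ (\epsilon_v/2-\delta(x,S_u))_+&\text{if $u$ is a leaf.}\end{cases}$$
This function vanishes outside $Z_u$. For a leaf $y$, let $\mu_y$ be the sum of $\phi_u$ over the non-root vertices on the path to $y$.

**Lemma A.1.** *The function $\mu_y$ is $1$-Lipschitz and takes values in $[0,1]$. If $u$ is on the path to $y$, has parent $v$, and $x\notin Z_u$, then $\Delta(x)\ge\epsilon_v/4$.*

*Proof.* Each summand is maximized at $y$, where it lies in $[\epsilon_v/4,\epsilon_v/2]$. This gives the gap bound. It also gives the range, because the scales at least halve along the path.

Let $u_1,\dots,u_n$ be the non-root vertices of the path. Let $\eta_i$ be the scale of the parent of $u_i$, and let $f_i=\delta(\cdot,S_{u_i})$, so that $f_1\le\dots\le f_n$. Put $I_i=(\eta_i/4,\eta_i/2]$ for $i<n$ and $I_n=(0,\eta_n/2]$. These intervals are disjoint and move left as $i$ increases.

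The number $\phi_{u_i}(x)$ is the length of $\{s\in I_i:s>f_i(x)\}$. Hence $\mu_y(x)-\mu_y(x')$ is at most the Lebesgue measure of
$$J=\bigcup_i\{s\in I_i:f_i(x)<s\le f_i(x')\}.$$
If $s<s'$ belong to $J$, with $s\in I_i$ and $s'\in I_{i'}$, then $i'\le i$ and
$$s'\le f_{i'}(x')\le f_i(x')\le f_i(x)+\delta(x,x')<s+\delta(x,x').$$
So $J$ has measure at most $\delta(x,x')$. ∎

### A.2 Main Proof

**Lemma A.2.** *Let $M=2^b$ and $K=32M$. Take a separated tree with smallest scale $\epsilon_{\min}$, and put $L_v=\lfloor\log_Kk_v\rfloor$. Suppose that $\sum_vL_v\epsilon_v^2\ge Q\ge1$ on every root-to-leaf path. Put $\lambda=\sqrt{D/(16Q)}$, and assume that*
$$\lambda\epsilon_{\min}\ge1,\qquad T\ge2\lambda Q/\epsilon_{\min}.$$

*(a) For every $b$-bit algorithm, there are a leaf $y$ and oblivious delays of total at most $D$ such that $R(T)\ge\sqrt{DQ}/64$ on the noiseless instance $\mu_y$, for every seed.*

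*(b) Suppose the hypotheses hold for $b=0$. For every randomized algorithm and every noise distribution, there are a leaf $y$ and action-dependent delays of total at most $D$ such that $\mathbb E[R(T)]\ge\sqrt{DQ}/128$ on $\mu_y$.*

*Proof.* We construct the leaf and the delays at random, and show that they work with probability at least $1/2$.

**The leaf.** Start at the root. On reaching an internal vertex $v$, take a fixed set of $K^{L_v}$ of its children as candidates. While more than one candidate remains, perform a *step*: split the candidates into $K$ equal parts by a fixed rule and keep one part uniformly at random. When one candidate remains, move to it.

Let $e_i$ be the scale of the vertex at which step $i$ takes place. Stop after the first step $n$ with $\sum_{i\le n}e_i^2\ge Q$. The hypothesis on paths ensures that $n$ exists, and
$$Q\le\sum_{i\le n}e_i^2\le Q+1\le2Q.\tag{2}$$
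Let $Y_i$ be the union of the zones of the candidates kept in step $i$. Then $Y_1\supseteq\dots\supseteq Y_n$. Let $y$ be a leaf below a candidate kept in step $n$, chosen by a fixed rule.

**The delays.** Step $i$ occupies $\sigma_i=\lfloor\lambda e_i\rfloor$ consecutive rounds and ends at round $\tau_i=\sigma_1+\dots+\sigma_i$. The lengths $\sigma_i$ are non-increasing and satisfy $\sigma_i\ge\lambda e_i/2$. By (2), $\tau_n\le2\lambda Q/\epsilon_{\min}\le T$.

Run all $M$ seeds on the noiseless instance $\mu_y$, and let $F_t$ be the set of at most $M$ arms they play in round $t$. If $t$ belongs to step $k$, deliver its reward, for all seeds, at the end of round $\tau_i$. Here $i\ge k$ is the first index such that $F_t\cap Y_i=\emptyset$ or $i=n$. Rounds after $\tau_n$ have no delay. Since $F_t$ depends only on the delays of earlier rounds, this defines a single delay sequence recursively.

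**The feedback does not reveal later choices.** Let $\mathcal H_i$ be generated by the random choices in the first $i$ steps. The event $\{i\le n\}$ belongs to $\mathcal H_{i-1}$. On this event, $e_i$, $\sigma_i$ and the partition in step $i$ are determined by $\mathcal H_{i-1}$. We claim that so is $F_t$ for every $t\le\tau_i$.

Any reward available before such a round was delivered at some $\tau_k$ with $k<i\le n$. It therefore belongs to an arm $x\notin Y_k$. At $x$, all summands of $\mu_y$ strictly below the vertex of step $k$ vanish, so $\mu_y(x)$ is determined by $x$ and that vertex. Whether a round is delivered at $\tau_k$ depends only on its set of arms and on $Y_1,\dots,Y_k$. The claim follows by induction on $t$.

Sibling zones are disjoint, so $F_t$ meets the zones of at most $M$ of the $K$ parts. Consequently, on $\{i\le n\}$,
$$\Pr[F_t\cap Y_i\ne\emptyset\mid\mathcal H_{i-1}]\le\frac1{32}\qquad\text{for all }t\le\tau_i.\tag{3}$$

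**Total delay.** By (3), given $\mathcal H_{k-1}$, a round of step $k$ is still pending in step $k+l$ with probability at most $32^{-l}$. Each such step lasts at most $\sigma_k$ rounds, so the conditional expected delay of the round is at most $2\sigma_k$. By (2),
$$\mathbb E\sum_td_t\le2\,\mathbb E\sum_{k\le n}\sigma_k^2\le4\lambda^2Q=\frac D4 .$$
The budget is therefore exceeded with probability at most $1/4$.

**Regret.** Let $g_i$ count the rounds of step $i$ with $F_t\cap Y_i\ne\emptyset$. In every other round of step $i$, Lemma A.1 shows that all seeds have gap at least $e_i/4$. Hence, for every seed,
$$R(T)\ge\frac14\sum_{i\le n}e_i(\sigma_i-g_i)\ge\frac{\lambda Q}8-\frac14\sum_{i\le n}e_ig_i .$$
By (2) and (3), the subtracted term has mean at most $\lambda Q/64$. It exceeds $\lambda Q/16$ with probability at most $1/4$.

Thus, with probability at least $1/2$, the budget holds and every seed has regret at least $\lambda Q/16=\sqrt{DQ}/64$. Fixing one such outcome proves (a).

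For (b), condition on the algorithm's randomness and on the noise sequence. The result is a deterministic algorithm that adds $\xi_t$ to the noiseless reward of round $t$, so the construction applies with $M=1$. By Fubini's theorem, we can fix the adversary's choices so that it succeeds with probability at least $1/2$ over the algorithm and the noise.

Now $d_t$ is a function of $t$ and $x_t$. To enforce the budget on every trajectory, use delay zero from the first round in which the budget would be exceeded. This does not alter successful runs, and (b) follows. ∎

We also need the elementary bound
$$\mathbb E[R(T)]\ge\lfloor\sqrt D\rfloor/4\qquad\text{when }T\ge\sqrt D,\tag{4}$$
which holds in the worst case for every algorithm. To see it, take points $y,y'$ at distance $1$, and deliver the first $\lfloor\sqrt D\rfloor$ rewards at the end of round $\lfloor\sqrt D\rfloor$. The cones $(\frac12-\delta(\cdot,y))_+$ and $(\frac12-\delta(\cdot,y'))_+$ are never both positive. Their gaps therefore sum to at least $1/2$ at every arm, and one of them gives (4).

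**Proof of Theorem 3.1.** Let $Q=\lfloor d/(b+5)\rfloor$. If $Q=0$, then $d/(1+b)<5$, and (4) applied to two corners suffices.

Otherwise, use the tree whose root has scale $1$ and has the $2^d$ corners as children. Its instances are the stated cones. The assumptions give $\lambda\ge1$ and $2\lambda Q=\sqrt{DQ}/2\le T$. Lemma A.2 applies, and $Q\gtrsim1+d/(1+b)$. ∎

**Proof of Theorem 3.3.** Let $C$ be a sufficiently large universal constant. If $g^2\le C(1+b)$, use (4). Otherwise, Lemma A.3 below gives a separated tree of value $V\gtrsim g^2$.

Along every path we have $\sum_v\epsilon_v^2\le4/3$. Also $\ln K\le4(1+b)$. Therefore
$$\sum_vL_v\epsilon_v^2\ge Q:=\frac V{4(1+b)}-\frac43 .$$
For $C$ large enough, $Q\ge1$ and $Q\gtrsim g^2/(1+b)$. The tree does not depend on $T$ or $D$, so the remaining hypotheses of Lemma A.2 hold once $a$ is large enough. ∎

### A.3 Auxiliary Lemma

For $S\subseteq X$, let $V(S)$ be the supremum of the values of separated trees with leaves in $S$.

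**Lemma A.3.** $\Gamma(X)^2\lesssim1+V(X)$.

*Proof.* Assume $V(X)<\infty$. Put $\rho_j=32^{-j}$ and $V_j(x)=V(B(x,\rho_j))$. Then $V_0(x)=V(X)$, and $V_j(x)$ is non-increasing in $j$.

Construct nested finite partitions, starting from $\mathcal A_0=\{X\}$. To split $A\in\mathcal A_{j-1}$, repeat the following for $k=1,2,\dots$. Choose a point $y_k$ in the remaining part of $A$ at which $V_{j+1}$ is within $2^{-j}$ of its supremum on that part. Remove the remaining points in $B(y_k,\rho_j/4)$ and make them the cell of index $k$.

Compactness makes this process finite. Cells of $\mathcal A_j$, $j\ge1$, have diameter at most $\rho_j/2$. Let $k_j(x)$ be the index of the cell of $\mathcal A_j$ containing $x$. We claim that
$$V_{j-1}(x)\ge(\rho_j/8)^2\ln k_j(x)+V_{j+1}(x)-2^{-j}.\tag{5}$$

This is clear if $k:=k_j(x)=1$. Otherwise, $x$ was still available when each of $y_1,\dots,y_k$ was chosen, so $V_{j+1}(y_i)\ge V_{j+1}(x)-2^{-j}$. The balls $B(y_i,\rho_{j+1})$ lie in $B(x,\rho_{j-1})$, are at mutual distance at least $\rho_j/8$, and have diameter at most $\rho_j/16$. Joining nearly optimal trees in these balls under a root of scale $\rho_j/8$ proves (5).

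Summing (5) over $j$ gives
$$\sum_{j\ge1}\rho_j^2\ln k_j(x)\le64\,(2V(X)+1).$$
For each $j\ge1$ and each cell of $\mathcal A_j$ with successive indices $k_1,\dots,k_j$, put mass $\prod_{i\le j}(4k_i^2)^{-1}$ at one point of the cell. Level $j$ uses total mass at most $2^{-j}$, so these masses can be completed to a probability measure $\nu$.

For $\epsilon\ge\rho_j$, the ball $B(x,\epsilon)$ contains the level-$j$ cell of $x$. Thus
$$\int_0^1\epsilon\ln\frac1{\nu(B(x,\epsilon))}\,d\epsilon\le\sum_{j\ge1}\rho_{j-1}^2\sum_{i\le j}\ln(4k_i(x)^2)\lesssim1+\sum_{i\ge1}\rho_i^2\ln k_i(x)\lesssim1+V(X).\qquad∎$$

## Appendix B: Proofs of Theorem 4.1 and Corollary 4.2

### B.1 Regret under the Clean Event

Let $\mathcal E$ be the event that $|\hat\mu(u)-\mu(u)|\le\epsilon_m/4$ for every level $m$ and every finished $u\in P_m$. We first show that $\Pr[\mathcal E]\ge1-2/T$.

Fix a round $t$, and consider the node $u\in P_m$, if any, whose first reserved round is $t$. Whether a round $s\ge t$ enters its sample is determined by the past, $x_s$ and $d_s$. All of these are fixed before $\xi_s$ is drawn. By the sub-Gaussian martingale inequality, the noise sum over its first at most $v_m$ samples exceeds $v_m\epsilon_m/4$ in absolute value with probability at most $2e^{-v_m\epsilon_m^2/32}\le2T^{-2}$. A union bound over $t$ proves the claim.

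Fix an optimal arm $x^*$. Let $u_m^*$ be the first point chosen for $P_m$ that lies within $\epsilon_m$ of $x^*$. Since $x^*$ was eligible at that moment, $w(u_m^*)\ge\frac12\nu(B(x^*,\epsilon_m/2))$.

Put $a_m=\ln\min\{1/w(u_m^*),W\}$. Comparing with the integral defining $\Gamma$ on the intervals $[\epsilon_m/4,\epsilon_m/2]$, and using $\ln W\lesssim\ln T$, we get
$$\sum_{m=1}^h\epsilon_m^2\Big(1+\frac{a_m}{1+b}\Big)\lesssim\Psi.\tag{6}$$

Set $t_0=0$ and $t_{h+1}=T$. For $1\le m\le h$, let $t_m$ be the first multiple of $2W_m$ in $[t_{m-1},T)$ at which $u_m^*$ is finished, or $T$ if there is none. *Epoch* $m$ consists of the rounds in $(t_{m-1},t_m]$, and has length $T_m$. Define
$$G_m=\{u\in P_m:\Delta(u)\le9\epsilon_m\},$$
and let $N_m$ be the number of rounds up to $T$ reserved by nodes of $G_m$.

**Lemma B.1.** *On $\mathcal E$, an unreserved round of epoch $m$ has gap at most $9\epsilon_m$. A round of epoch $m$ reserved by a level-$k$ node has gap at most $9\epsilon_{\min\{k,m\}}$. Consequently, for $0\le m_0\le h$,*
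$$R(T)\le9T\epsilon_{m_0+1}+9\sum_{m\le m_0}\epsilon_m(T_m+N_m).\tag{7}$$

*Proof.* On $\mathcal E$, once some node is finished, the leader has mean at least $\Lambda$. In particular $\Lambda\le\mu^*$. An active node $u$ of level $k\ge2$, with witness $u'$, satisfies
$$\mu(u)\ge\hat\mu(u')-\tfrac14\epsilon_{k-1}-3\epsilon_k\ge\Lambda-6\epsilon_k .$$
Once $u_{i-1}^*$ is finished, $\Lambda\ge\mu^*-\frac32\epsilon_{i-1}=\mu^*-3\epsilon_i$. So at every time in $[t_{i-1},T)$, the leader and all active nodes of level at least $i$ have gap at most $9\epsilon_i$. For $i=1$ this is trivial.

This handles unreserved rounds. For a round of epoch $m$ reserved at level $k$, put $i=\min\{k,m\}$. The time $t_{i-1}$ precedes the round and is a boundary of level-$k$ frames. The reservation was therefore made at or after $t_{i-1}$, which proves the gap bound.

If $k\le m$, the reserving node belongs to $G_k$. To obtain (7), assign a round to $N_k$ if it is reserved at a level $k<m$, and to $T_m$ otherwise. Rounds assigned an index above $m_0$ are covered by the first term. ∎

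### B.2 Main Proof

Let $D_m=|\{t:d_t\ge W_m\}|$. Every round that is late for a level-$m$ frame is counted by $D_m$. Moreover,
$$\sum_m\epsilon_mD_m=\sum_t\ \sum_{m:\,W\epsilon_m\le d_t}\epsilon_m\le\frac{2D}W.\tag{8}$$

**Lemma B.2.** *On $\mathcal E$, for $1\le m\le h$,*
$$T_m\lesssim W_m\Big(1+\frac{a_m}{1+b}\Big)+D_m+\sum_{k\le m}N_k .$$

*Proof.* For $m\ge2$ we have $\delta(u_m^*,u_{m-1}^*)\le3\epsilon_m$. Once $u_{m-1}^*$ is finished, $\hat\mu(u_{m-1}^*)+\frac54\epsilon_{m-1}\ge\mu^*\ge\Lambda$. Thus $u_m^*$ is active from time $t_{m-1}$ until it finishes. This also holds for $m=1$.

Consider the level-$m$ frames that meet epoch $m$, except the last. Each lies inside the epoch, and $u_m^*$ is active at its start and unfinished at its end. Every such frame falls under one of three cases.

i) *The frame is heavy.* There are at most $2^{11}D_m/W_m$ such frames.

ii) *The node $u_m^*$ is not served, or is served with request $\bar q_m$.* If it is not served, more than three quarters of the slots were already more than half reserved, by levels at most $m$. If it is served with request $\bar q_m$, it reserves at least $\bar q_m\ell/2=W_m/8$ rounds. In either case, at least $W_m/8$ rounds of the frame are reserved at levels $k\le m$. By Lemma B.1, the reserving nodes belong to the sets $G_k$. There are at most $8\sum_{k\le m}N_k/W_m$ such frames.

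iii) *The frame is light and $u_m^*$ is served with a request $q<\bar q_m$.* Requests never decrease, so $q\ell\ge8v_m$. The node remains unfinished, so the service failed. Its request is then multiplied by $2M$ or reaches the cap. The ratio of the cap to the initial request is at most $\min\{1/w(u_m^*),W\}$. There are at most $1+a_m/\ln(2M)$ such frames.

Each frame has length $2W_m$, and the lemma follows. ∎

**Lemma B.3.** *For oblivious delays,*
$$\mathbb E[N_m]\le|G_m|(16v_m+\ell)+W_m+2^{11}D_m .$$
*For $b=0$, the inequality holds without the expectation on every trajectory, also under action-dependent delays.*

*Proof.* Say that a service with request $q$ has *size* $q\ell$. This bounds the number of rounds it reserves. The first service of $u$ has size at most $8v_m+w(u)W_m+\ell$. Over $G_m$, these sizes sum to at most $|G_m|(8v_m+\ell)+W_m$.

Charge each later service to the preceding service of the same node. That service took place in a completed frame and left the node unfinished. Let $H$ be the set of late rounds of that frame.

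i) *The preceding service did not fail.* The request is unchanged, and the size is at most eight times the number of samples gained. These charges total at most $8v_m$ per node.

ii) *It failed in a heavy frame.* The request is unchanged. The level-$m$ services in one frame use distinct slots, so these charges total at most $W_m\le2^{11}|H|$ for the frame.

iii) *It failed in a light frame.* Call a slot *spoiled* if at least $\ell/4$ of its rounds lie in $H$. An unspoiled slot gives the node it serves more than $\ell/4$ samples. A failed service with request $q$ therefore has more than $q/2$ spoiled slots, and the next service has size at most $2Mq\ell$. These charges total at most $4M\ell\,n_j(H)$ for the frame, where $n_j(H)$ counts its spoiled slots under seed $j$.

For oblivious delays, $H$ does not depend on the seed. By Lemma B.4, the average of $4M\ell\,n_j(H)$ over $j$ is at most $64|H|$. For $M=1$ no averaging is needed. Finally, the sizes $|H|$ sum to at most $D_m$ over the level-$m$ frames. ∎

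**Proof of Theorem 4.1.** If $b$ was reduced to $\lceil\log_2T\rceil$, then $\Psi\le2$, so it suffices to prove the bound for the reduced value.

Multiply Lemma B.2 by $\epsilon_m$ and sum over $m\le m_0$. By (6), (8) and $\sum_{m\ge k}\epsilon_m=2\epsilon_k$, on $\mathcal E$ we have
$$\sum_{m\le m_0}\epsilon_mT_m\lesssim W\Psi+\frac DW+\sum_{k\le m_0}\epsilon_kN_k .$$
Insert this in (7), take expectations, and apply Lemma B.3 and (8). The complement of $\mathcal E$ contributes at most $2$. Since $\ell\lesssim\ln T$,
$$\mathbb E[R(T)]\lesssim T2^{-m_0}+\ln T\sum_{m\le m_0}2^m|G_m|+W\Psi+\frac DW .$$
We have $\sqrt{D/\Psi}\le W\le\sqrt{D/\Psi}+\ell2^{h+2}$ and $\ell\Psi\lesssim\ln T$. Hence, for every $0\le m_0\le h$,
$$\mathbb E[R(T)]\lesssim T2^{-m_0}+\ln T\sum_{m\le m_0}2^m|G_m|+\sqrt{T\ln T}+\sqrt{D\Psi}.\tag{9}$$

It remains to use the zooming parameters. For $\epsilon=\min\{1,16\epsilon_m\}$ we have $G_m\subseteq X_\epsilon$, and a set of diameter at most $\epsilon/16$ contains at most one point of $P_m$. Thus $|G_m|\le c2^{md_z}$.

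If $c\ln T>T$, the theorem follows from $R(T)\le T$. Otherwise, let $m_0\ge0$ be the largest integer with $c2^{(d_z+2)m_0}\ln T\le T$. Then $m_0\le h$, and each of the first three terms of (9) is $\lesssim T(c\ln T/T)^{1/(d_z+2)}$. ∎

**Proof of Corollary 4.2.** The lower bounds follow from Theorem 3.3 by letting $g$ increase to $\Gamma(X)$.

For the upper bounds, note that (9) does not use zooming parameters. Also $|G_m|\le|P_m|$, which is finite and independent of $T$ and $\mu$. Fix $a$ and $m_0$, put $T=\lceil a\sqrt D\rceil$, and let $D\to\infty$. Then
$$\limsup_{D\to\infty}\frac{\mathcal R_b(X,T,D)}{\sqrt D}\lesssim a2^{-m_0}+1+\frac{\Gamma(X)}{\sqrt{1+b}} .$$
Now let $m_0\to\infty$. The same argument with $b=0$ bounds $\kappa_{\rm act}(X)$. ∎

### B.3 Auxiliary Lemma

**Lemma B.4.** *Let $M=2^b$, $\ell=16(1+b)$, and let $N$ be a multiple of $\ell$. There are partitions $\Pi_1,\dots,\Pi_M$ of $\{1,\dots,N\}$ into slots of size $\ell$ such that every set $H$ with $|H|\le2^{-11}N$ satisfies*
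$$\sum_{j=1}^M\big|\{S\in\Pi_j:|S\cap H|\ge\ell/4\}\big|\le\frac{16|H|}\ell .$$

*Proof.* Cut $M$ independent uniform permutations into consecutive blocks of length $\ell$. The claim is trivial for $H=\emptyset$. Fix a size $s\ge1$ with $\alpha=s/N\le2^{-11}$, and put
$$k=\lceil16s/\ell\rceil,\qquad\beta=k\ell/16=k(1+b)\ge s .$$
A violation of size $s$ yields a set $H$, a choice of $k$ blocks, and $\ell/4$ positions in each block whose entries all lie in $H$. We count these choices.

- There are at most $(e/\alpha)^s\le(e/\alpha)^\beta$ sets $H$.
- There are at most $(eMN/(k\ell))^k\le(M/\alpha)^k\le(2/\alpha)^\beta$ choices of blocks.
- There are at most $2^{k\ell}=2^{16\beta}$ choices of positions.

The entries in $4\beta$ specified positions all lie in $H$ with probability at most $\alpha^{4\beta}$. A violation of size $s$ therefore has probability at most $(2^{17}e\alpha^2)^\beta\le(e/32)^s$. The sum over $s\ge1$ is less than $1$, so suitable partitions exist. ∎
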